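# An Antenna-Dependent RIP Threshold for Block ℓ₁-Minimization Based CSI Recovery With Fading Channels and Low-Leakage Pilots

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In compressive downlink channel state information (CSI) estimation, a user with $N$ antennas has the sensing matrix $X\otimes I_N$. Its block restricted isometry constant equals the ordinary constant of the pilot matrix $X$, so the sharp worst-case condition $\delta_{2s}<1/\sqrt2$ is the same for every $N$. This paper asks how the threshold moves with $N$ when the channel fades. We consider low-leakage pilots, for which the least-squares coefficients of every off-support column on the support columns have small norm. Fix $N$ and $t>1$, and let the $s$ nonzero channel rows be i.i.d. and symmetric, with directions of covariance $I_N/N$. As $s\to\infty$ and the leakage tends to zero at any rate, block ℓ₁-minimization is stable with probability tending to one if

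$$\limsup\delta_{ts}<\frac{N}{N+2(\sqrt t-\sqrt{t-1})^2}.$$

No bound on the number of transmit antennas is needed. For $t\ge2$, this threshold is exact for a steering-vector channel model, among pilots of unrestricted size and column norms. For Rayleigh fading with $N=t=2$, the corresponding threshold lies between 0.853 and 0.868. A non-asymptotic version covers correlated antennas and weights chosen independently of the channel signs. Without the leakage condition, the threshold on $\delta_{2s}$ for these channels still exceeds $1/\sqrt2$ when $N\ge2$, but remains below 0.996 for all $N$.

***Index Terms*—** Block sparse, channel estimation, compressive sensing, massive MIMO, receive diversity, restricted isometry property.

## I. INTRODUCTION

### A. Background

In frequency division duplexing (FDD) massive MIMO, angular sparsity allows a base station with $M$ antennas to learn the downlink channels from fewer than $M$ pilot symbols [1], [2]. Tseng, Wu, and Lee [1] recover the channels by weighted block ℓ₁-minimization and bound the error through the restricted isometry property (RIP). They prove that $X\otimes I_N$ has the block RIP exactly when $X$ has the RIP with the same constant. Their guarantees therefore do not involve $N$.

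The best worst-case guarantees share this feature. For $t\ge4/3$, Cai and Zhang [3] proved that $\delta_{ts}<\sqrt{(t-1)/t}$ is sufficient and sharp. This matches the counterexample of [4] at $t=2$, and a block version appears in [5]. Additional antennas cannot improve the threshold, because a rank-one channel reproduces the single-antenna problem; see also [6].

Gains from $N$ are known in other settings. Eldar and Rauhut [7], extending the random-sign analysis of [8], bound the failure probability under Rayleigh fading by $M\exp\{-N(\mu^{-2}-\ln\mu^{-2}-1)\}$. Here $\mu<1$ bounds the quantity that we call leakage. This is a union bound over columns, and it is informative only if $\mu^2<N/\ln M$. Obozinski, Wainwright, and Jordan [9] obtain sharp sample sizes for the group Lasso with Gaussian designs. Rank-dependent RIP conditions are available for greedy algorithms [10]. To our knowledge, no sharp RIP threshold for block ℓ₁-minimization that depends on $N$ has been found.

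### B. Paper Contribution

We fix the pilot matrix and ask how poor its restricted isometry constant (RIC) may be if only typical channels must be recovered. The answer is simplest in terms of $(1+\delta_{ts})/(1-\delta_{ts})$. The worst-case theory requires this ratio to be below $(\sqrt t+\sqrt{t-1})^2$. Our contributions are the following.

1. For low-leakage pilots and i.i.d. symmetric channel rows, the asymptotic limit on the ratio rises to $1+N_e(\sqrt t+\sqrt{t-1})^2$. The effective number of antennas $N_e$ equals $N$ for isotropic channels. This follows from a finite-size error bound that needs only random row signs and permits weights independent of those signs. Neither its hypotheses nor its probability involve $M$.
2. For $t\ge2$ and unit weights, we construct low-leakage pilots showing that the limit is exact for a steering-vector model. They have exponentially many columns and unequal column norms. The same construction brackets the threshold for Rayleigh fading.
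3. Without any leakage condition, we prove a smaller strict gain for isotropic channels with $N\ge2$. We also construct pilots with $\delta_{2s}<0.996$ that fail for every $N$. Hence the leakage condition cannot be removed in general.

Section II gives the model, and Section III the two deterministic tools. Section IV states the guarantees, Section V evaluates them, and Section VI concludes. Proofs are collected in the Appendix.

## II. SYSTEM MODEL AND BASIC ASSUMPTIONS

### A. Channel Model

We use the angular-domain model of [1] for one user:

$$Y=XH+Z,\qquad X\in\mathbb C^{T\times M},\quad H\in\mathbb C^{M\times N},\quad \|Z\|_F\le\varepsilon. \tag{2.1}$$

The columns of $X$ are $x_j$, and the rows of $H$ are $H_j$. An index set as a subscript selects columns of $X$ and rows of other matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|E\|_{2,1}=\sum_j\|E_j\|$, and $\langle U,E\rangle=\operatorname{Tr}(E^HU)$.

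*Assumption I:* The nonzero rows of $H$ are indexed by a set $S$ of size $s$. Their directions are $u_j=H_j/\|H_j\|$.

*Assumption II:* $H_j=\sigma_jH_j^0$ for $j\in S$, where $H^0$ is fixed and the $\sigma_j$ are independent uniform signs.

After conditioning, Assumption II covers every channel whose rows are independent and symmetric, meaning that $H_j$ and $-H_j$ have the same law. For i.i.d. rows, define

$$N_e=1/\|\mathbb E[u_j^Hu_j]\|\in[1,N]. \tag{2.2}$$

We call the channel *isotropic* if $N_e=N$. Two examples are:

- *Rayleigh model:* the entries of $H_S$ are i.i.d. $\mathcal{CN}(0,1)$.
- *Steering-vector model:* $H_j=g_j(1,e^{i\vartheta_j},\dots,e^{i(N-1)\vartheta_j})$, with $g_j\sim\mathcal{CN}(0,1)$ and $\vartheta_j$ uniform on $[0,2\pi)$, all independent.

A unitary change of basis on the receive side affects none of our results.

### B. CSI Estimation Program

Given weights $w_j\in[0,1]$, the base station solves

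$$\text{(P)}\qquad\min_{\hat H}\ \sum_{j=1}^Mw_j\|\hat H_j\|\quad\text{s.t.}\quad\|X\hat H-Y\|_F\le\varepsilon .$$

Let $\Omega\supseteq S$ be a set outside which all weights equal one. For the weights of [1], $\Omega$ is the union of the true and estimated supports. In the *unweighted* case, all $w_j=1$ and $\Omega=S$.

*Assumption III:* $X$, $\Omega$, and the weights do not depend on the signs $\sigma_j$.

This holds for the first stage of [1]. It also holds for weights learned from other users or earlier blocks with independent fading. It excludes weights computed from the same $Y$.

## III. PROPOSED APPROACH

### A. Two Deterministic Estimates

Let $L>|\Omega|$ be an integer and $0<\delta<1$. We assume that $\delta_L\le\delta$, that is,

$$(1-\delta)\|z\|^2\le\|Xz\|^2\le(1+\delta)\|z\|^2\quad\text{for all $L$-sparse }z. \tag{3.1}$$

Put

$$k=L-|\Omega|,\qquad \Lambda=\sqrt{\frac{1+\delta}{1-\delta}},\qquad A=(\sqrt L+\sqrt k)^2. \tag{3.2}$$

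For $j\notin\Omega$, let $b_j=X_\Omega^\dagger x_j$. The *leakage* of $X$ is $\max_{j\notin\Omega}\|b_j\|$.

Let $U\in\mathbb C^{|\Omega|\times N}$ have rows $w_ju_j$ on $S$ and zero rows on $\Omega\setminus S$. Define

$$W^2=\|U\|_F^2=\sum_{j\in S}w_j^2,\qquad\psi=\|U\|^2. \tag{3.3}$$

Here $W$ is the constant $W_1$ of [1], and $\psi$ is a weighted form of the sparsity-overlap function of [9]. The value of $\psi$ does not depend on the signs, and $W^2/N\le\psi\le W^2$.

**Lemma 3.1:** Suppose that $0\le\rho<1$, $B\ge0$, and

$$|\langle U,E_\Omega\rangle|\le\rho\|E_{\Omega^c}\|_{2,1}+\frac{B\|XE\|_F}{\sqrt{1-\delta}}\quad\text{for all }E\in\mathbb C^{M\times N}. \tag{3.4}$$

Then every minimizer of (P) satisfies

$$\|\hat H-H\|_F\le\frac{2\varepsilon}{\sqrt{1-\delta}}\left(1+\frac{2\Lambda B}{(1-\rho)\sqrt k}\right). \tag{3.5}$$

*Proof:* See Appendix A. ∎

Lemma 3.1 is a standard reduction. The next lemma produces the new threshold.

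**Lemma 3.2:** Let $J\subseteq\Omega^c$ have $n>L$ elements, let $|\omega_j|=1$, and put $b=\frac1n\sum_{j\in J}\omega_jb_j$. Then

$$A\|b\|^2\le\Lambda^2-1+\frac{\Lambda^2L}{n-L}. \tag{3.6}$$

*Proof:* See Appendix B. ∎

### B. Discussions

1. Recovery is governed by the correlations $\|b_j^HU\|$. The analysis in [7] requires all of them to be below one. We allow exceptions and let the RIP absorb them, an idea that goes back to Candès and Tao [11].
2. Lemma 3.2 limits how many columns can correlate strongly with $Uv$ for one unit combining vector $v$. Since $\|Uv\|^2\le\psi$, the relevant size of the channel becomes $\psi$ instead of $W^2$. The lemma balances the two sides of (3.1) in the manner of [3].
3. This count alone leaves too many exceptions. Random signs remove most of them, because a correlation that reaches a given level is unlikely to go much further. We use the stopping-time argument of Kahane and Hoffmann-Jørgensen (see [12]) for this step.

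## IV. RIP-BASED PERFORMANCE GUARANTEES

### A. Guarantee for Low-Leakage Pilots

**Theorem 4.1:** Suppose that Assumptions I–III and (3.1) hold, and that the leakage is at most $\mu\in(0,1]$. Put $\Gamma=\ln\big(192\Lambda^4L/(k\mu^{N+1})\big)$. If, for some $\eta>0$,

$$\sqrt{\frac{(\Lambda^2-1)\psi}{A}}+\mu\big(4+\sqrt{2\Gamma}\big)\le1-\eta, \tag{4.1}$$

then the following holds with probability at least $1-4\exp\{-\eta^2k/(128\Lambda^4)\}$. For every noise matrix with $\|Z\|_F\le\varepsilon$, every minimizer of (P) satisfies

$$\|\hat H-H\|_F\le C_0\varepsilon,\qquad C_0=\frac{8\Lambda(1+W/\sqrt k)}{\eta\sqrt{1-\delta}}. \tag{4.2}$$

*Proof:* See Appendix C. ∎

For $t>1$ and $x\ge1$, define

$$\delta^*(t,x)=\frac{x}{x+2(\sqrt t-\sqrt{t-1})^2}. \tag{4.3}$$

The inequality $\delta<\delta^*(t,x)$ is equivalent to $\Lambda^2<1+x(\sqrt t+\sqrt{t-1})^2$.

**Corollary 4.2:** Fix $N$, $t>1$, and a symmetric law on $\mathbb C^N\setminus\{0\}$. Consider unweighted problems with $s\to\infty$, integer $ts$, and rows of $H_S$ drawn i.i.d. from this law. Let the pilots be deterministic, with leakage tending to zero and

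$$\limsup\delta_{ts}<\delta^*(t,N_e).$$

Then $\|\hat H-H\|_F\le C\varepsilon$ with probability tending to one, where $C$ does not depend on $s$ or $M$.

*Proof:* See Appendix D. ∎

*Remarks:*

1. For given $N$, $\delta$, $L/k$, and $\psi/A$ with $\Lambda^2<1+A/\psi$, condition (4.1) only asks the leakage to be below a positive constant. We have not optimized that constant.
2. The leakage is at most $\sqrt{|\Omega|}\max_{i\ne j}|x_i^Hx_j|/(1-\delta)$. For fixed $\delta$, it therefore vanishes if the column inner products are $O(T^{-1/2})$ and $|\Omega|=o(T)$.
3. For i.i.d. rows and $W\to\infty$, Appendix D shows that $\psi/W^2\to1/N_e$ in probability. The antenna gain and the weighting gain thus combine through the single quantity $W^2/N_e$.

### B. Sharpness of the Threshold

In the unweighted case, define

$$\varphi(H)=\frac1s\max_{\|v\|=1}\|Uv\|_1^2 .$$

By the Cauchy–Schwarz inequality, $\varphi(H)\le\psi$. Equality holds if $U$ has a leading left singular vector with entries of equal modulus.

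**Theorem 4.3:** Let $L\ge2s$ and $0<\varphi_0\le s$, and let $\delta\in(0,1)$ satisfy

$$\Lambda^2>1+(\sqrt L+\sqrt{L-s})^2/\varphi_0. \tag{4.4}$$

There exist a pilot matrix and a set $S$ of size $s$, with $\delta_L\le\delta$ and leakage at most $2/\sqrt{\varphi_0}$, that have the following property. For every $N$, no channel with support $S$ and $\varphi(H)\ge\varphi_0$ is a minimizer of the noiseless unweighted program (P).

*Proof:* See Appendix E. ∎

For $v$ uniform on the unit sphere of $\mathbb C^N$, let

$$\gamma_N=\sqrt N\,\mathbb E|v_1|=\sqrt N\prod_{i=1}^{N-1}\frac{2i}{2i+1}.$$

Then $\gamma_1=1$, $\gamma_N<1$ for $N\ge2$, and $\gamma_N\to\sqrt\pi/2$.

**Corollary 4.4:** Let $t\ge2$, and let $s\to\infty$ with $ts$ an integer. In each of the following cases, there are pilots with $\delta_{ts}\le\delta$ and vanishing leakage for which noiseless unweighted recovery fails with probability one:

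1. the steering-vector model, if $\delta^*(t,N)<\delta<1$;
2. the Rayleigh model, if $\delta^*(t,N/\gamma_N^2)<\delta<1$.

*Proof:* In the first model, all entries of $U$ have modulus $N^{-1/2}$, so $\varphi(H)\ge s/N$. For any channel, $\mathbb E_v\|Uv\|_1=\gamma_Ns/\sqrt N$, so $\varphi(H)\ge\gamma_N^2s/N$. Apply Theorem 4.3 with these values of $\varphi_0$. ∎

Corollaries 4.2 and 4.4 determine the threshold exactly for the steering-vector model. We do not claim optimality within the smaller classes of unit-norm pilots or pilots with polynomially many columns.

### C. Pilots With Arbitrary Leakage

The next result is deterministic. It uses neither Assumption II nor Assumption III, so it also applies to weights computed from $Y$.

**Theorem 4.5:** Suppose that Assumption I and (3.1) hold, and that

$$\rho:=\gamma_N\frac{\delta}{\sqrt{1-\delta^2}}\sqrt{\frac{N\psi}{k}}<1 .$$

Then (3.5) holds with this $\rho$ and $B=\sqrt{N\psi}$.

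*Proof:* See Appendix F. ∎

For unit weights and i.i.d. isotropic rows, $N\psi/s\to1$ in probability. Hence any fixed bound on $\delta_{2s}$ below $(1+\gamma_N^2)^{-1/2}$ gives stable recovery with probability tending to one. For $N=2$, this value is $3/\sqrt{17}>1/\sqrt2$. The threshold for arbitrary pilots cannot, however, approach one.

**Theorem 4.6:** For every $s\ge1$, there exist a pilot matrix with $\delta_{2s}\le451/453$ and a set $S$ of size $s$ with the following property. For every $N$, no channel with support $S$ is a minimizer of the noiseless unweighted program (P).

*Proof:* See Appendix G. ∎

Since $\delta^*(2,N)>451/453$ for $N\ge78$, Corollary 4.2 is false without its leakage hypothesis.

## V. NUMERICAL VALUES

Table I evaluates the preceding formulas for $\delta_{2s}$, unit weights, isotropic channels, and $s\to\infty$. Sufficient bounds are rounded down, and failure bounds are rounded up. The worst-case threshold is $1/\sqrt2\approx0.707$ in every column.

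**TABLE I. Bounds on $\delta_{2s}$**

| $N$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Sufficient, arbitrary leakage | 0.707 | 0.727 | 0.738 | 0.743 |
| Sufficient, vanishing leakage (exact for the steering-vector model) | 0.744 | 0.853 | 0.920 | 0.958 |
| Failure possible under Rayleigh fading, vanishing leakage | 0.745 | 0.868 | 0.934 | 0.967 |

Even one antenna gains a little from random signs when the leakage is small. For two antennas, the configuration simulated in [1], the admissible ratio $(1+\delta_{2s})/(1-\delta_{2s})$ rises from about 5.83 to about 12.66.

## VI. CONCLUSIONS

The RIC of $X\otimes I_N$ does not depend on $N$, but the RIC that block ℓ₁-minimization can tolerate under fading does. For low-leakage pilots and i.i.d. symmetric isotropic rows, any fixed bound on $\delta_{ts}$ below $\delta^*(t,N)$ is asymptotically sufficient. For $t\ge2$, this is exact for the steering-vector model.

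We have bounded, but not determined, the threshold for Rayleigh fading with $N\ge2$ and the threshold for arbitrary leakage. Extending Theorem 4.1 to weights computed from the same measurements also remains open.

## APPENDIX

We use the following published facts. In (F1)–(F3), the $\sigma_i$ are independent uniform signs, the $z_i$ are fixed vectors in a Hilbert space, and $R_m=\sum_{i\le m}\sigma_iz_i$ for $m\le s$.

**(F1)** Lévy's inequality [12]: $\Pr\{\max_m\|R_m\|>y\}\le2\Pr\{\|R_s\|>y\}$.

**(F2)** [13]: If $\sum_i\|z_i\|^2\le\mu^2$, then $\Pr\{\|R_s\|>r\}\le2e^{-r^2/(2\mu^2)}$ for $r\ge0$.

**(F3)** Talagrand's inequality [12], [14]: If $f:\mathbb R^s\to\mathbb R$ is convex and $\lambda$-Lipschitz, and $m_f$ is a median of $f(\sigma)$, then $\Pr\{|f(\sigma)-m_f|>r\}\le4e^{-r^2/(8\lambda^2)}$.

**(F4)** [15]: For an $m\times s$ real standard Gaussian matrix with $m\ge s$, each of the events $\sigma_{\max}>\sqrt m+\sqrt s+r$ and $\sigma_{\min}<\sqrt m-\sqrt s-r$ has probability at most $e^{-r^2/2}$.

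We also use two elementary properties of a uniform unit vector $v\in\mathbb C^N$. First, $\mathbb E[vv^H]=I_N/N$. Second, $\Pr\{|uv|>x\}=(1-x^2)^{N-1}$ for every unit row vector $u$ and $0\le x<1$.

### A. Proof of Lemma 3.1

For any $E$, split $\Omega^c$ into sets $J_1,J_2,\dots$ of size $k$, in decreasing order of $\|E_j\|$. The last set may be smaller. For $l\ge2$ we have $\|E_{J_l}\|_F\le\|E_{J_{l-1}}\|_{2,1}/\sqrt k$, so

$$\sum_{l\ge2}\|E_{J_l}\|_F\le\|E_{\Omega^c}\|_{2,1}/\sqrt k .$$

Apply (3.1) column by column to $\Omega\cup J_1$ and to each later $J_l$. The triangle inequality gives

$$\|E_{\Omega\cup J_1}\|_F\le\frac{\|XE\|_F}{\sqrt{1-\delta}}+\frac{\Lambda}{\sqrt k}\|E_{\Omega^c}\|_{2,1}. \tag{A.1}$$

Adding the remaining rows and using $\Lambda\ge1$, we obtain

$$\|E\|_F\le\frac{\|XE\|_F}{\sqrt{1-\delta}}+\frac{2\Lambda}{\sqrt k}\|E_{\Omega^c}\|_{2,1}. \tag{A.2}$$

Now take $E=\hat H-H$. Both matrices are feasible, so $\|XE\|_F\le2\varepsilon$. For $j\in S$, we have $\|H_j+E_j\|\ge\|H_j\|+\operatorname{Re}\langle u_j,E_j\rangle$. The rows in $\Omega\setminus S$ contribute nonnegatively to the objective. Optimality of $\hat H$ therefore yields $\|E_{\Omega^c}\|_{2,1}\le|\langle U,E_\Omega\rangle|$. By (3.4),

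$$\|E_{\Omega^c}\|_{2,1}\le\frac{2B\varepsilon}{(1-\rho)\sqrt{1-\delta}} .$$

Substitution into (A.2) proves (3.5).

### B. Proof of Lemma 3.2

Put $y_j=\omega_jx_j$, $y=\frac1n\sum_{j\in J}y_j$, and $\nu=\frac1n\sum_{j\in J}\|y_j-y\|^2$. Let $P$ be the orthogonal projection onto the range of $X_\Omega$. Then $X_\Omega b=Py$.

If $I$ is a uniformly random $m$-element subset of $J$, then $m^{-1/2}\sum_{j\in I}y_j$ has mean $\sqrt m\,y$. Its mean squared distance from that mean is $\nu(n-m)/(n-1)$.

Take $m=L$ and average the upper bound in (3.1). This gives $L\|y\|^2+\nu\frac{n-L}{n-1}\le1+\delta$, and hence

$$L\|y\|^2+\nu\le(1+\delta)\frac{n}{n-L}. \tag{B.1}$$

Next take $m=k$. Let $z$ equal $\omega_j/\sqrt k$ on $I$, equal $-\sqrt A\,b$ on $\Omega$, and vanish elsewhere. This vector is $L$-sparse, and $\|z\|^2=1+A\|b\|^2$. Since $\sqrt A=\sqrt L+\sqrt k$,

$$\mathbb E[Xz]=\sqrt k\,y-\sqrt A\,Py=\sqrt k\,(y-Py)-\sqrt L\,Py .$$

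The two terms are orthogonal and $k\le L$, so $\|\mathbb E[Xz]\|^2\le L\|y\|^2$. Averaging the lower bound in (3.1) gives

$$(1-\delta)(1+A\|b\|^2)\le\mathbb E\|Xz\|^2\le L\|y\|^2+\nu. \tag{B.2}$$

Combining (B.1) and (B.2) proves (3.6).

### C. Proof of Theorem 4.1

Write $\kappa_0=\sqrt{(\Lambda^2-1)\psi/A}$ and $c_j=\|b_j^HU\|$ for $j\notin\Omega$. Set

$$\kappa=\kappa_0+\mu,\qquad y=\kappa_0+2\mu,\qquad\tau=\kappa_0+3\mu+\mu\sqrt{2\Gamma}.$$

By (4.1), $y<1$. Let $n=L+\lceil\Lambda^2L/\mu^2\rceil$, so that $n\le3\Lambda^2L/\mu^2$.

*Step 1: Counting large correlations.* Fix the signs and a unit vector $v$. Suppose that $n$ indexes satisfy $|b_j^HUv|>\kappa$. Choose the phases in Lemma 3.2 so that each $(\omega_jb_j)^HUv$ is positive. Then $b^HUv>\kappa$, and hence $\psi\|b\|^2>\kappa^2$.

On the other hand, $\psi\le W^2\le L\le A$. Thus (3.6) and the choice of $n$ give $\psi\|b\|^2\le\kappa_0^2+\mu^2\le\kappa^2$, a contradiction. Fewer than $n$ indexes therefore satisfy $|b_j^HUv|>\kappa$.

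Now let $v$ be uniform. An index with $c_j>y$ satisfies this inequality with probability at least

$$(1-\kappa^2/y^2)^{N-1}\ge(\mu/y)^{N-1}\ge\mu^{N-1}.$$

Averaging over $v$ shows that, for every choice of signs,

$$\#\{j\notin\Omega:c_j>y\}\le n\mu^{1-N}. \tag{C.1}$$

*Step 2: Using the signs.* Fix $j\notin\Omega$ and enumerate $S$. We can write $b_j^HU=R_s=\sum_i\sigma_iz_i$ with fixed vectors $z_i$. The rows of $U$ have norm at most one, so $\sum_i\|z_i\|^2\le\|b_j\|^2\le\mu^2$.

Let $r\ge0$. If $\|R_s\|>y+\mu+r$, there is a first index $m$ with $\|R_m\|>y$. At that index $\|R_m\|\le y+\mu$, so $\|R_s-R_m\|>r$. The sum $R_s-R_m$ is independent of the event that the first crossing occurs at $m$. Summing over $m$ and applying (F2) and (F1), we get

$$\Pr\{c_j>y+\mu+r\}\le4e^{-r^2/(2\mu^2)}\Pr\{c_j>y\}.$$

Replace $r$ by $\mu\sqrt{2\Gamma}+r$, sum over $j$, and use the expectation of (C.1):

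$$\sum_{j\notin\Omega}\Pr\{c_j>\tau+r\}\le4n\mu^{1-N}e^{-\Gamma}e^{-r^2/(2\mu^2)}. \tag{C.2}$$

*Step 3: Concentration of the excess.* Define

$$D=\max_{J\subseteq\Omega^c,\ |J|\le k}\Big(\frac1k\sum_{j\in J}(c_j-\tau)_+^2\Big)^{1/2}.$$

Multiply (C.2) by $2r/k$ and integrate over $r\ge0$. This yields

$$\mathbb ED^2\le\frac{8n}{k}\mu^{3-N}e^{-\Gamma}\le\frac{24\Lambda^2L}{k}\mu^{1-N}e^{-\Gamma}=\frac{\mu^2}{8\Lambda^2}.$$

By Markov's inequality, $D$ has a median no larger than $\mu/(2\Lambda)$.

The rows of $U$ on $S$ are $\sigma_iw_iH_i^0/\|H_i^0\|$. Use this linear formula to extend $U$, and hence $D$, to $\sigma\in\mathbb R^s$. Each $(c_j-\tau)_+$ is nonnegative and convex in $\sigma$, so $D$ is convex.

Moreover, $\|X_\Omega^\dagger X_J\|\le\Lambda$ for $|J|\le k$, and $\|U(\sigma)-U(\sigma')\|_F\le\|\sigma-\sigma'\|$. Thus $D$ is $(\Lambda/\sqrt k)$-Lipschitz. By (F3) with $r=\eta/(4\Lambda)$,

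$$2\Lambda D\le\mu+\eta/2 \tag{C.3}$$

with the probability stated in the theorem.

*Step 4: Verifying (3.4).* For any $E$, we have $E_\Omega=X_\Omega^\dagger XE-\sum_{j\notin\Omega}b_jE_j$. Consequently,

$$|\langle U,E_\Omega\rangle|\le\frac{W\|XE\|_F}{\sqrt{1-\delta}}+\sum_{j\notin\Omega}c_j\|E_j\|. \tag{C.4}$$

Let $J$ index the $k$ largest $c_j$, or all of $\Omega^c$ if it has fewer elements. Outside $J$ we have $c_j\le\tau+D$. On $J$, the Cauchy–Schwarz inequality and (A.1) give

$$\sum_{j\in J}(c_j-\tau)_+\|E_j\|\le D\sqrt k\,\|E_{J_1}\|_F\le\frac{D\sqrt k\,\|XE\|_F}{\sqrt{1-\delta}}+\Lambda D\|E_{\Omega^c}\|_{2,1}.$$

Therefore (3.4) holds with coefficients $\tau+2\Lambda D$ and $W+D\sqrt k$. On the event (C.3), condition (4.1) gives $\tau+2\Lambda D\le1-\eta/2$, and in particular $D\le1/2$. Lemma 3.1 with $\rho=1-\eta/2$ and $B=W+\sqrt k/2$ now yields (4.2), since $1\le2\Lambda/\eta$.

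### D. Proof of Corollary 4.2

Let $\Sigma=\mathbb E[u_j^Hu_j]$. For any fixed weights, independence gives

$$\mathbb E\|U^HU-W^2\Sigma\|_F^2\le\sum_{j\in S}w_j^4\le W^2 .$$

Hence $\psi/W^2\to1/N_e$ in probability as $W\to\infty$.

Take unit weights, $L=ts$, and a fixed $\delta$ strictly between $\limsup\delta_{ts}$ and $\delta^*(t,N_e)$. Then $W^2=s$ and $A=s(\sqrt t+\sqrt{t-1})^2$. The first term of (4.1) converges in probability to a number below one. The second tends to zero for any positive upper bounds $\mu\to0$ on the leakage. Thus (4.1) holds for a fixed $\eta>0$ with probability tending to one.

By symmetry, multiplying the rows by fresh independent signs leaves the law of $H$ unchanged. Apply Theorem 4.1 conditionally on the rows before this multiplication. Its failure probability vanishes because $k=(t-1)s$, and $C_0$ does not depend on $s$ or $M$.

### E. Proof of Theorem 4.3

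Put $t=L/s\ge2$ and $a=\sqrt t+\sqrt{t-1}$. By (4.4), we can choose $\beta$ with

$$\sqrt{s/\varphi_0}<\beta\le2\sqrt{s/\varphi_0},\qquad1+\beta^2a^2<\Lambda^2 .$$

In particular, $\beta>1$. Choose an integer $q\ge3$ such that $\beta\cos(\pi/q)\sqrt{\varphi_0/s}>1$. Let $\mathcal B\subset\mathbb C^s$ consist of all vectors whose entries are $\beta/s$ times a $q$-th root of unity.

*Construction.* Outside $S$, create a group of $n$ coordinates $(b,1),\dots,(b,n)$ for each $b\in\mathcal B$, where $n$ will be chosen large. Let $\Pi$ be the orthogonal projection that replaces each such coordinate by the mean of its group. For $h$ on $S$ and $z$ outside $S$, define

$$X\begin{pmatrix}h\\z\end{pmatrix}=\begin{pmatrix}\sqrt p\,(h+g)\\ \sqrt d\,(z-\Pi z)\end{pmatrix},\qquad g=\sum_{b,i}z_{b,i}\,b,$$

where $p=a/\sqrt t$ and $d=1+\beta^2a\sqrt{t-1}$. Then $X_S^\dagger x_{b,i}=b$, so the leakage is $\beta/\sqrt s\le2/\sqrt{\varphi_0}$.

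*Restricted isometry.* Let $(h,z)$ be $L$-sparse, and let $h$ have $xs$ nonzero entries, where $0\le x\le1$. Then $z$ has at most $(t-x)s$ nonzero entries. Every entry of $g$ has modulus at most $\beta\|z\|_1/s\le\beta\sqrt{(t-x)/s}\,\|z\|$. If $g_1$ is the restriction of $g$ to the support of $h$, it follows that

$$\|g\|^2\le\beta^2(t-x)\|z\|^2,\qquad\|g_1\|^2\le\beta^2x(t-x)\|z\|^2. \tag{E.1}$$

Also, $\|\Pi z\|^2\le(L/n)\|z\|^2$.

For the upper bound, (E.1) gives $2\|h\|\|g_1\|\le t\|h\|^2+\beta^2x\|z\|^2$. Hence

$$\|h+g\|^2\le(1+t)\|h\|^2+\beta^2t\|z\|^2 .$$

We have $p(1+t)=a(\sqrt t+1/\sqrt t)\le a^2$ and $p\beta^2t+d=1+\beta^2a^2$. The upper isometry bound is therefore $1+\beta^2a^2$.

For the lower bound, $t\ge2$ implies $x(t-x)\le t-1$. Start from $\|h\|\le\|h+g_1\|+\|g_1\|$, and apply the Cauchy–Schwarz inequality with the weights $\sqrt t/a$ and $\sqrt{t-1}/a$, which sum to one:

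$$\|h\|^2\le\frac a{\sqrt t}\|h+g_1\|^2+\frac a{\sqrt{t-1}}\|g_1\|^2\le p\|h+g\|^2+(d-1)\|z\|^2 .$$

The lower isometry bound is therefore $1-dL/n$.

For large $n$, the lower bound is positive and the ratio of the two bounds is below $\Lambda^2$. Rescaling $X$ then gives $\delta_L\le\delta$, without changing the kernel or the leakage. Expressing the columns in an orthonormal basis of their span gives an equivalent pilot matrix with $T<M$.

*Failure.* Suppose that $\varphi(H)\ge\varphi_0$. Choose a unit vector $v$ with $\|Uv\|_1\ge\sqrt{s\varphi_0}$. Rounding the phases of $Uv$ gives some $b\in\mathcal B$ with

$$\operatorname{Re}(b^HUv)\ge(\beta/s)\cos(\pi/q)\|Uv\|_1>1 .$$

Let $e$ equal $-b$ on $S$, equal $1/n$ on the group of $b$, and vanish elsewhere. Then $Xe=0$. The right derivative of $\|H+r\,ev^H\|_{2,1}$ at $r=0$ is $1-\operatorname{Re}(b^HUv)<0$. Thus $H$ is not a minimizer.

### F. Proof of Theorem 4.5

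We combine the sparse decomposition of [3] with an average over directions, as used for null space properties in [16], [17]. Put $\theta=\delta/\sqrt{1-\delta^2}$. We first prove that every $e\in\mathbb C^M$ satisfies

$$\|e_\Omega\|\le\frac\theta{\sqrt k}\|e_{\Omega^c}\|_1+\frac{\|Xe\|}{\sqrt{1-\delta}}. \tag{F.1}$$

Let $\alpha=\|e_{\Omega^c}\|_1/k$. The case $\alpha=0$ follows from (3.1), so assume $\alpha>0$. Form $\Omega'$ by adding to $\Omega$ the $m<k$ indexes outside $\Omega$ with $|e_j|>\alpha$.

The part $e'$ of $e$ outside $\Omega'$ satisfies $\|e'\|_\infty\le\alpha$ and $\|e'\|_1\le(k-m)\alpha$. The vertices of the polytope $\{x:0\le x_j\le\alpha,\ \sum_jx_j\le(k-m)\alpha\}$ have at most $k-m$ nonzero entries. After restoring phases, $e'$ is therefore a convex combination of $(k-m)$-sparse vectors $z$, supported outside $\Omega'$, with $\|z\|\le\alpha\sqrt k$.

For one such $z$, let $b=X_{\Omega'}^\dagger Xz$, regarded as a vector on $\Omega'$. Since $X(z-b)$ is orthogonal to $Xb$, the two $L$-sparse vectors $z-b\pm b/\delta$ have images of equal norm. By (3.1),

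$$(1-\delta)\big(\|z\|^2+(1+1/\delta)^2\|b\|^2\big)\le(1+\delta)\big(\|z\|^2+(1-1/\delta)^2\|b\|^2\big).$$

This simplifies to $\|b\|\le\theta\|z\|$. The identity $e_{\Omega'}=X_{\Omega'}^\dagger Xe-X_{\Omega'}^\dagger Xe'$ now gives (F.1).

For a uniform unit vector $v$,

$$|\langle U,E_\Omega\rangle|=N\,|\mathbb E\langle Uv,E_\Omega v\rangle|\le N\sqrt\psi\;\mathbb E\|E_\Omega v\| .$$

Apply (F.1) to $e=Ev$. We have $\mathbb E\|E_{\Omega^c}v\|_1=\gamma_N\|E_{\Omega^c}\|_{2,1}/\sqrt N$ and $\mathbb E\|XEv\|\le\|XE\|_F/\sqrt N$. This proves (3.4) with the stated $\rho$ and $B$, and Lemma 3.1 completes the proof.

### G. Proof of Theorem 4.6

Let $G$ be a $200s\times s$ real standard Gaussian matrix. Consider two conditions:

- every submatrix of $2s$ rows has norm at most $(\sqrt2+6)\sqrt s$;
- $\sigma_{\min}(G)\ge(\sqrt{200}-3)\sqrt s$.

By (F4) and $\binom{200s}{2s}\le(100e)^{2s}$, the probability that either fails is at most $(100e)^{2s}e^{-25s/2}+e^{-2s}<1$. Fix a matrix satisfying both, and put $V=G(G^TG)^{-1/2}$. Then $V^HV=I_s$, and every submatrix of at most $2s$ rows of $V$ has squared norm at most $1/2$.

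Let $S$ index the first $s$ coordinates. Set $\delta=451/453$ and

$$Q=\frac1{\sqrt{226}}\begin{pmatrix}15I_s\\V\end{pmatrix},\qquad X=\sqrt{1+\delta}\,(I-QQ^H).$$

The columns of $Q$ are orthonormal. For a $2s$-sparse vector $z$,

$$\|Q^Hz\|^2\le\frac{225+1/2}{226}\|z\|^2=\Big(1-\frac1{452}\Big)\|z\|^2 .$$

Since $(1+\delta)/452=1-\delta$, we obtain $\delta_{2s}\le\delta$.

For any channel with support $S$, let $E_S=-U$ and $E_{S^c}=-VU/15$. Then $XE=0$. The right derivative of $\|H+rE\|_{2,1}$ at $r=0$ is

$$-s+\frac{\|VU\|_{2,1}}{15}\le-s+\frac{\sqrt{200s}\,\|U\|_F}{15}=s\Big(\frac{\sqrt{200}}{15}-1\Big)<0 .$$

Thus $H$ is not a minimizer.
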